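\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ug}{\underline{g}}

\begin{document}

\title{A Sharp Condition at a Single Discount Rate for Average Cost Optimal Stationary Policies in Denumerable State Continuous Time Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
We consider continuous-time Markov decision processes with denumerably many states, finite action sets, nonnegative costs, and possibly unbounded cost and transition rates. Cao and Xie derived the existence of an average-cost optimal stationary policy from one stable policy and from monotonicity of the discounted value function on $\{0,1,2,\dots\}$ at every discount rate. We show that monotonicity at a single rate is enough, provided that some stationary policy is ergodic with finite average cost, or that every deterministic stationary policy is irreducible. This is a consequence of a general theorem whose hypotheses are strictly weaker than theirs. Its main condition is that the least average cost lies outside the half-open interval from the lower limit at infinity to the supremum of one normalized discounted value function. If it lies below the interval, either proviso also gives the average-cost optimality equation. If it lies above, the discount optimal policy is itself average optimal. Conversely, every positive function and every point of its interval are the discounted value and the optimal average cost of a model that has an ergodic policy of finite cost but no optimal deterministic stationary policy. We also give a model covered by the theorem in which no vanishing discount limit of discount optimal policies is average optimal.

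\smallskip
\noindent\textit{Keywords}: Markov decision processes; Average-cost criterion; Unbounded transition rates; Discounted value function; Optimality equation

\section{Introduction}

Controlled queues with unlimited buffers lead to continuous-time Markov decision processes (CTMDP) with denumerably many states, in which neither the cost rates nor the transition rates need be bounded. We assume throughout that the action sets are finite and the costs nonnegative. Every discounted problem then has an optimal stationary policy, but the average-cost problem may have none. The usual remedy is to bound the discounted value functions $J_\alpha^*$ as the discount rate $\alpha$ tends to zero, which requires information on infinitely many discounted problems. We ask what can be concluded from one of them.

In 1989, Sennott~\cite{sen89} gave such bounds in discrete time. They are developed in~\cite{sen99} and carried over to continuous time in~\cite{gh}. In 2015, Cao and Xie~\cite[Theorem 2.1]{cx} verified them under two hypotheses suited to queues: $J_\alpha^*$ is increasing for every $\alpha>0$, and some stationary policy reaches state $0$ in finite expected time and cost. They obtained an optimal stationary policy and the average-cost optimality inequality (ACOI). The most general continuous-time result of this type known to us is due to Zhang~\cite{zhang}, who follows~\cite{schal,fkz}; see~\cite{fkp} for later work in discrete time. In our setting he assumes only that some average cost is finite and that
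\begin{equation}\label{eq:B}
\liminf_{\alpha\downarrow0}\Big[J_\alpha^*(i)-\inf_jJ_\alpha^*(j)\Big]<\infty\quad\text{for every state }i.
\end{equation}
A second line of work assumes that the cost is near-monotone, meaning that outside a finite set it exceeds the optimal average cost by a fixed margin~\cite{borkar,cc89,cc91,cs,ab}. Together with a stability assumption, this also gives the average-cost optimality equation (ACOE). In a related study of policy iteration, Meyn~\cite{meyn} places a growth condition on resolvents of the cost. A third approach assumes that all stationary policies are ergodic~\cite{xgc}.

In this paper we fix one rate $\alpha>0$, which need not be small. Our condition is that the least average cost $g^*$ is finite and
\[
g^*\notin\Big[\liminf_{i\to\infty}\alpha J_\alpha^*(i),\ \sup_i\alpha J_\alpha^*(i)\Big).
\]
The interval is empty when $J_\alpha^*$ is increasing. With no stability assumption, the condition yields a deterministic stationary policy that attains $g^*$ on a nonempty set of states. This policy is optimal at every state if some stationary policy is ergodic with finite average cost, or if all deterministic stationary policies are irreducible, or under the hypotheses of~\cite{cx}. In these cases the ACOE holds as well whenever $g^*$ lies below the interval. For models with an ergodic policy of finite cost and a positive $J_\alpha^*$, we show that no weaker condition on the pair $(J_\alpha^*,g^*)$ guarantees an optimal deterministic stationary policy.

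For bounded transition rates the condition includes near-monotone costs. We do not claim that it includes every model satisfying~\eqref{eq:B}, but it does reach models to which the vanishing discount method cannot apply. In Example~1 our theorem gives an optimal policy, while~\eqref{eq:B} fails at every state, the cost is not near-monotone, and neither a vanishing discount limit of optimal policies nor a minimizer in the ACOE is average optimal.

Section~2 describes the model and states the results, and Section~3 proves the existence theorem. Section~4 treats the ACOE. Section~5 proves sharpness and gives two counterexamples. Section~6 applies the results to a queue with customer transfers.

\section{Model and Main Results}

The CTMDP $\{x(t):t\ge0\}$ has the following data.
\begin{enumerate}
\item The state space is $S=\{0,1,2,\dots\}$.
\item Each action set $A(i)$ is finite and nonempty.
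\item The transition rates satisfy $q(j|i,a)\ge0$ for $j\ne i$, and $q(i,a):=-q(i|i,a)=\sum_{j\ne i}q(j|i,a)<\infty$.
\item The cost rate $c(i,a)$ is finite and nonnegative.
\end{enumerate}
Let $T_n$ be the $n$th jump time, $T_0=0$ and $T_\infty=\lim_nT_n$. As in~\cite{zhang}, explosion is allowed and no cost is incurred after $T_\infty$. The class $\Pi$ may be either the randomized Markov policies or all history-dependent policies; the proofs are the same. Let $F$ be the set of deterministic stationary policies. A stationary policy is \emph{irreducible} if under it every state leads to every other through transitions of positive rate. Increasing means nondecreasing.

Write $c(x(t),\pi_t)$ for the cost rate averaged over the action used at time $t$, and put
\[
J_\alpha(i,\pi)=E_i^\pi\int_0^{T_\infty}e^{-\alpha t}c(x(t),\pi_t)\,dt,\qquad
J_c(i,\pi)=\limsup_{t\to\infty}\frac1tE_i^\pi\int_0^{t\wedge T_\infty}c(x(s),\pi_s)\,ds .
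\]
Their infima over $\Pi$ are $J_\alpha^*(i)$ and $J_c^*(i)$. A policy is average-cost optimal if it attains $J_c^*(i)$ for every $i$. If $J_c(i,\pi)<\infty$, then $J_\beta(i,\pi)<\infty$ for all $\beta>0$, and the Abelian inequality gives
\begin{equation}\label{eq:abel}
\limsup_{\beta\downarrow0}\beta J_\beta(i,\pi)\le J_c(i,\pi).
\end{equation}

For a function $v$ with $v(i)<\infty$, set
\[
Q^av(i)=\sum_jq(j|i,a)v(j),\qquad \cL v(i)=\min_{a\in A(i)}\{c(i,a)+Q^av(i)\},
\]
where $0\cdot\infty=0$. We use this notation only when $v$ is bounded below or the sums have finitely many nonzero terms. For $f\in F$, write $c_f(i)=c(i,f(i))$ and $Q^fv(i)=Q^{f(i)}v(i)$. Adding a constant to $v$ does not change $\cL v$. If $v\le w$ and $v(i)=w(i)<\infty$, then $\cL v(i)\le\cL w(i)$.

We need the following known facts about discounted problems.

\begin{lemma}\label{lem:disc}
Let $\beta>0$.

(i) There is a $\beta$-discount optimal policy $f_\beta\in F$. For any such policy,
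\[
\beta J_\beta^*(i)=\cL J_\beta^*(i)=c_{f_\beta}(i)+Q^{f_\beta}J_\beta^*(i)\quad\text{whenever }J_\beta^*(i)<\infty .
\]

(ii) If $v:S\to[0,\infty]$ satisfies $\cL v(i)\le\beta v(i)$ whenever $v(i)<\infty$, then $J_\beta^*\le v$.
\end{lemma}

\begin{proof}
Put $\Lambda(i)=1+\max_aq(i,a)$ and
\[
\cT v(i)=\frac{1}{\beta+\Lambda(i)}\min_{a\in A(i)}\Big\{c(i,a)+\sum_j\big(q(j|i,a)+\Lambda(i)\delta_{ij}\big)v(j)\Big\}.
\]
By~\cite[Lemma 4.2]{zhang}, $J_\beta^*$ is the least nonnegative solution of $v=\cT v$, and some $f_\beta\in F$ is optimal. This gives the first equality in (i). The second follows by conditioning on the first jump. Since the action sets are finite, the iterates $\cT^n0$ increase to the least nonnegative solution. The hypothesis of (ii) says that $\cT v\le v$, so $\cT^n0\le v$ for all $n$.
\end{proof}

The next definition is the one used in~\cite{sen99,cx}.

\begin{definition}
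A randomized stationary policy $d$ is $z$-standard if, from every state $i$, the first passage to $z$ has finite expected duration and finite expected cost $c_{i,z}(d)$. For $i=z$ the passage is the first return after a jump.
\end{definition}

By the renewal reward theorem, an irreducible stationary policy is $0$-standard exactly when it is positive recurrent (that is, ergodic) and has finite average cost.

Define
\[
g^*=\inf_iJ_c^*(i),\qquad m_\alpha=\inf_iJ_\alpha^*(i),\qquad
\ell_\alpha=\liminf_{i\to\infty}\alpha J_\alpha^*(i),\qquad u_\alpha=\sup_i\alpha J_\alpha^*(i).
\]
These quantities do not depend on how the states are numbered, so the next theorem applies to any denumerable state space.

\begin{theorem}\label{thm:main}
Assume that $g^*<\infty$ and that, for one $\alpha>0$,
\begin{equation}\tag{C}\label{eq:C}
g^*<\ell_\alpha\qquad\text{or}\qquad g^*\ge u_\alpha .
\end{equation}
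(Condition~\eqref{eq:C} holds whenever $J_\alpha^*$ is increasing, because then $\ell_\alpha=u_\alpha$.) Then there are $f^*\in F$ and $h^*:S\to[0,\infty]$, with $D=\{i:h^*(i)<\infty\}$ nonempty, such that:

(i) For every $i\in D$ we have $J_c(i,f^*)=J_c^*(i)=g^*$ and the ACOI
\begin{equation}\label{eq:acoi}
c_{f^*}(i)+Q^{f^*}h^*(i)\le g^* .
\end{equation}

(ii) If $g^*\ge u_\alpha$, one can take $f^*=f_\alpha$ and $h^*=J_\alpha^*$, and then $D=S$.

(iii) If $g^*<\ell_\alpha$, every sequence of rates tending to zero has a subsequence $\{\beta_n\}$ along which the limits
\begin{equation}\label{eq:limits}
f^*(i)=\lim_nf_{\beta_n}(i),\qquad h^*(i)=\lim_n\big[J_{\beta_n}^*(i)-m_{\beta_n}\big],\qquad i\in S,
\end{equation}
exist, and one can take any such pair of limits.

(iv) We have $D=S$, so that $f^*$ is average-cost optimal, under either of the following conditions.
\begin{itemize}
\item[(S1)] There is a $0$-standard policy, and for each $i$ there is a finite number $B(i)$ such that
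\begin{equation}\label{eq:pointwise}
J_\beta^*(0)\le J_\beta^*(i)+B(i),\qquad 0<\beta\le1 .
\end{equation}
\item[(S2)] Every policy in $F$ is irreducible.
\end{itemize}

(v) If $g^*<\ell_\alpha$ or $\ell_\alpha=u_\alpha$, then $\lim_{\beta\downarrow0}\beta J_\beta^*(i)=g^*$ for every $i\in D$.
\end{theorem}

There is no restriction on the growth of $B(i)$. For this reason~\eqref{eq:pointwise} follows from simple accessibility assumptions, and we obtain a statement in which only one discounted problem appears.

\begin{corollary}\label{cor:one}
Assume that $J_\alpha^*$ is increasing for one $\alpha>0$, or more generally that~\eqref{eq:C} holds for one $\alpha>0$. Then $F$ contains an average-cost optimal policy in each of the following cases.

(a) There is an irreducible $0$-standard policy.

(b) There is a $0$-standard policy, each set $\{j:q(j|i,a)>0\}$ is finite, and every state can be reached from $0$ through transitions that have positive rate under some action.

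(c) Every policy in $F$ is irreducible.
\end{corollary}

\noindent{\bf Remark 1:} The hypotheses of~\cite[Theorem 2.1]{cx} imply $g^*<\infty$, condition~\eqref{eq:C}, and (S1) with $B=0$. So Theorem~\ref{thm:main} contains the existence statement and the ACOI of that result. In both alternatives $f^*$ attains the minimum in $\cL h^*$ on $D$, by Lemma~\ref{lem:disc} and Theorem~\ref{thm:acoe}, and $h^*$ is increasing if all the $J_\beta^*$ are. In~\cite{cx}, $f^*$ is always a vanishing discount limit. Under our weaker hypotheses this is true in case (iii), but can be impossible in case (ii); see Example~1.

\smallskip
\noindent{\bf Remark 2:} One need not know $g^*$ to check~\eqref{eq:C}. It is enough that $\ell_\alpha$ exceed the average cost of some policy. If $q(i,a)\le\Lambda$ for all $(i,a)$, then $J_\alpha^*(i)\ge\min_ac(i,a)/(\alpha+\Lambda)$. In that case the near-monotone condition $\liminf_i\min_ac(i,a)>g^*$ implies $g^*<\ell_\alpha$ for large $\alpha$. Section~6 gives a queue with $\ell_\alpha=\infty$ whose cost may vanish at infinitely many states.

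\smallskip
\noindent{\bf Remark 3:} Part (i) of the theorem and case (c) of the corollary assume no stable policy. Part (i) provides what is called a minimum pair; compare~\cite{hl,ab}, where the growth condition is placed on the cost.

\smallskip
Our second result shows that~\eqref{eq:C} cannot be relaxed for any finite positive value function.

\begin{theorem}\label{thm:sharp}
Let $\alpha>0$, let $V:S\to(0,\infty)$, and let $\gamma$ satisfy
\[
\liminf_{i\to\infty}\alpha V(i)\le\gamma<\sup_i\alpha V(i).
\]
There is a CTMDP on $S$ with three actions, transition rates at most $1$ and an irreducible $0$-standard policy, such that $J_\alpha^*=V$ and $J_c^*\equiv\gamma$, while $J_c(i,f)>\gamma$ for all $i\in S$ and all $f\in F$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

We begin with two comparison lemmas of a familiar kind. The first is a stopped form of~\cite[Lemma 4.1(b)]{zhang}, and the second is an analytic form of~\cite[Proposition 3.3]{cx}. For $G\subset S$, let $\tau_G=\inf\{t\ge0:x(t)\in G\}$.

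\begin{lemma}\label{lem:drift}
Let $f\in F$, $G\subset S$, $g\in[0,\infty)$, $k:S\to[0,\infty)$ and $v:S\to[0,\infty]$. Suppose that $k(i)+Q^fv(i)\le g$ for every $i\notin G$ with $v(i)<\infty$. Then
\[
E_i^f\int_0^{t\wedge\tau_G\wedge T_\infty}k(x(s))\,ds\le v(i)+gt,\qquad i\in S,\ t\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\phi_n(i,t)$ be the left side with $T_n$ in place of $T_\infty$. We show by induction that $\phi_n(i,t)\le v(i)+gt$. This is clear if $n=0$, if $i\in G$, or if $v(i)=\infty$. For the other states, put $q=q(i,f(i))$ and condition on the first jump:
\begin{align*}
\phi_{n+1}(i,t)&=\int_0^te^{-qs}\Big[k(i)+\sum_{j\ne i}q(j|i,f(i))\phi_n(j,t-s)\Big]ds\\
&\le\int_0^te^{-qs}\big[qv(i)+g+qg(t-s)\big]ds=(1-e^{-qt})v(i)+gt .
\end{align*}
Now let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $G$ be finite and nonempty. Suppose that $W:S\to[0,\infty]$ satisfies $\cL W(i)\le0$ for every $i\notin G$ with $W(i)<\infty$. Then $J_\beta^*\le W+\max_GJ_\beta^*$ for every $\beta>0$.
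\end{lemma}

\begin{proof}
We may assume that $M=\max_GJ_\beta^*$ is finite. Put $v=\min\{J_\beta^*,W+M\}$, and take $i$ with $v(i)<\infty$. If $v(i)=J_\beta^*(i)$, then $\cL v(i)\le\cL J_\beta^*(i)=\beta v(i)$. Otherwise $v(i)=W(i)+M<J_\beta^*(i)$, so $i\notin G$ and $\cL v(i)\le\cL W(i)\le0$. Lemma~\ref{lem:disc}(ii) gives $J_\beta^*\le v$.
\end{proof}

The next inequality is the key step. It shows that the value function at one rate bounds from below the relative value functions at all smaller rates.

\begin{proposition}\label{pro:key}
Assume that $g^*<\infty$. Then every $m_\beta$ is finite, and
\begin{equation}\label{eq:key}
J_\beta^*(i)-m_\beta\ \ge\ \frac{\alpha J_\alpha^*(i)-\beta m_\beta}{\alpha},\qquad i\in S,\quad 0<\beta\le\alpha .
\end{equation}
As $\beta\downarrow0$, the numbers $\beta m_\beta$ increase to a limit $\ug\le g^*$.
\end{proposition}

\begin{proof}
Some $J_c(i,\pi)$ is finite, so $m_\beta<\infty$. Put $v=J_\beta^*-m_\beta+\beta m_\beta/\alpha$, which is nonnegative. Wherever $v$ is finite,
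\[
\cL v=\beta J_\beta^*=\beta(J_\beta^*-m_\beta)+\beta m_\beta\le\alpha(J_\beta^*-m_\beta)+\beta m_\beta=\alpha v .
\]
Lemma~\ref{lem:disc}(ii), applied at rate $\alpha$, gives $J_\alpha^*\le v$. This is~\eqref{eq:key}. Taking infima over $i$ gives $\alpha m_\alpha\le\beta m_\beta$, so the limit $\ug$ exists. By~\eqref{eq:abel}, $\ug\le g^*$.
\end{proof}

\noindent{\bf Remark:} For finite models, related monotonicity properties of normalized values appear in~\cite{fh}. We use~\eqref{eq:key} to confine the minimizers of $J_\beta^*$ to a finite set. That strategy is classical when the cost itself is large at infinity~\cite{cc89,cs,fkz}. Inequality~\eqref{eq:key} lets $\alpha J_\alpha^*$ take the place of the cost.

\begin{proposition}\label{pro:below}
Assume that $g^*<\infty$ and $\ug<\ell_\alpha$. Fix $\varepsilon>0$ with $\ug+\varepsilon<\ell_\alpha$, so that
\begin{equation}\label{eq:K}
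K=\{i:\alpha J_\alpha^*(i)<\ug+\varepsilon\}
\end{equation}
is finite. Then $\ug=g^*$, and every sequence of rates tending to zero has a subsequence along which the limits~\eqref{eq:limits} exist. For any such limits, $h^*$ vanishes at some state of $K$, and Theorem~\ref{thm:main}(i) holds.
\end{proposition}

\begin{proof}
Let $\beta\le\alpha$. Since $\beta m_\beta\le\ug$, inequality~\eqref{eq:key} gives $J_\beta^*(i)-m_\beta\ge\varepsilon/\alpha$ for all $i\notin K$. Hence $K$ is nonempty and $\min_KJ_\beta^*=m_\beta$.

The sets $A(i)$ and $[0,\infty]$ are compact, so a diagonal argument provides the subsequence. Write $h_n=J_{\beta_n}^*-m_{\beta_n}$. As $K$ is finite and $\min_Kh_n=0$ for large $n$, we have $\min_Kh^*=0$. In particular $D\ne\emptyset$.

Fix $i\in D$ and let $a=f^*(i)$. For large $n$ we have $f_{\beta_n}(i)=a$ and $h_n(i)<\infty$, so Lemma~\ref{lem:disc}(i) gives
\[
c(i,a)+\sum_{j\ne i}q(j|i,a)h_n(j)=\beta_nm_{\beta_n}+\big(\beta_n+q(i,a)\big)h_n(i).
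\]
By Fatou's lemma, $c_{f^*}+Q^{f^*}h^*\le\ug$ on $D$. Lemma~\ref{lem:drift} with $G=\emptyset$ now gives
\[
g^*\le J_c^*(i)\le J_c(i,f^*)\le\ug\le g^*,\qquad i\in D .
\]
All these numbers are therefore equal.
\end{proof}

\begin{proposition}\label{pro:standard}
Let $d$ be a $0$-standard policy. Put $H(0)=0$ and $H(i)=c_{i,0}(d)$ for $i\ne0$. Then $g^*<\infty$, every $J_\beta^*$ is finite, and
\begin{equation}\label{eq:H}
J_\beta^*(i)-J_\beta^*(0)\le H(i),\qquad i\in S,\ \beta>0 .
\end{equation}
In cases (a) and (b) of Corollary~\ref{cor:one}, condition (S1) holds.
\end{proposition}

\begin{proof}
Conditioning on the first jump shows that
\begin{equation}\label{eq:first}
\sum_ad(a|i)\big[c(i,a)+Q^aH(i)\big]
\end{equation}
equals $0$ for $i\ne0$. For $i=0$ it equals the finite number $b=c_{0,0}(d)\sum_ad(a|0)q(0,a)$. Hence $\cL H\le0$ outside $\{0\}$, and $\cL H(0)\le b$. Lemma~\ref{lem:drift}, applied to a policy $f$ attaining the minimum in $\cL H$, gives $J_c(i,f)\le b$ for all $i$. So $g^*$ and all the $J_\beta^*$ are finite. Lemma~\ref{lem:glue} with $G=\{0\}$ gives~\eqref{eq:H}.

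Write $\bar h_\beta=J_\beta^*-J_\beta^*(0)$. Suppose that $i\ne k$, $q(i|k,a)>0$ and $Q^aH(k)<\infty$. From $0\le\beta J_\beta^*(k)\le c(k,a)+Q^a\bar h_\beta(k)$ and~\eqref{eq:H} we get
\[
q(i|k,a)\,\bar h_\beta(i)\ge q(k,a)\,\bar h_\beta(k)-c(k,a)-\sum_{j\ne k}q(j|k,a)H(j).
\]
Thus $\inf_\beta\bar h_\beta(k)>-\infty$ implies $\inf_\beta\bar h_\beta(i)>-\infty$. Since $\bar h_\beta(0)=0$, condition~\eqref{eq:pointwise} holds at every state that can be reached from $0$ by such steps. In case (b), $Q^aH(k)$ is always finite. In case (a), take $d$ irreducible; then $Q^aH(k)$ is finite whenever $d(a|k)>0$, because~\eqref{eq:first} is finite. In both cases every state is reached.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
If $g^*<\ell_\alpha$, then $\ug<\ell_\alpha$, and Proposition~\ref{pro:below} gives (i) and (iii).

If $g^*\ge u_\alpha$, then $J_\alpha^*$ is bounded, and Lemma~\ref{lem:disc}(i) gives
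\[
c_{f_\alpha}+Q^{f_\alpha}J_\alpha^*=\alpha J_\alpha^*\le u_\alpha\quad\text{on }S .
\]
By Lemma~\ref{lem:drift}, $g^*\le J_c^*(i)\le J_c(i,f_\alpha)\le u_\alpha\le g^*$ for all $i$. This proves (i) and (ii), and shows that $g^*=u_\alpha$ in this case.

For (iv) only the case $g^*<\ell_\alpha$ remains. Choose $z$ with $h^*(z)=0$. Under (S1), inequalities~\eqref{eq:H} and~\eqref{eq:pointwise} give $J_\beta^*(i)\le H(i)+B(z)+J_\beta^*(z)$ for $\beta\le1$. Hence $h^*(i)\le H(i)+B(z)<\infty$. Under (S2), note that~\eqref{eq:acoi} forces $q(j|i,f^*(i))=0$ for $i\in D$ and $j\notin D$. As $f^*$ is irreducible, $D=S$.

For (v) we first check that $\ug=g^*$. If $\ug<\ell_\alpha$, this is Proposition~\ref{pro:below}. Otherwise the hypothesis of (v) gives $u_\alpha=\ell_\alpha\le\ug\le g^*$, and we saw that $g^*=u_\alpha$ in that case. Next, by~\eqref{eq:acoi}, the function $v=h^*+g^*/\beta$ satisfies $\cL v\le g^*\le\beta v$ on $D$. Lemma~\ref{lem:disc}(ii) yields
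\[
\beta m_\beta\le\beta J_\beta^*(i)\le\beta h^*(i)+g^* .
\]
For $i\in D$ both bounds tend to $g^*$. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:one}:}
If $g^*=\infty$, every policy is optimal. Otherwise apply Theorem~\ref{thm:main}(iv), using Proposition~\ref{pro:standard} in cases (a) and (b). \hfill$\square$

\section{A Sufficient Condition for the ACOE}

The criteria for the ACOE in~\cite[Theorem 4.1]{cx}, like those in~\cite{sen99,gh}, assume either a recurrence property of the minimizing policy or integrability of an upper bound on the relative values. When $g^*<\ell_\alpha$, no such assumption is needed, because $h^*-J_\alpha^*$ turns out to be a Lyapunov function for $f^*$.

\begin{theorem}\label{thm:acoe}
Assume that $g^*<\ell_\alpha$ for one $\alpha>0$, and let $(f^*,h^*)$ be any pair of limits in~\eqref{eq:limits}. The following statements hold for every $i\in D$, and hence for every $i\in S$ under (S1) or (S2).

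(i) The ACOE holds:
\[
g^*=c_{f^*}(i)+Q^{f^*}h^*(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_jq(j|i,a)h^*(j)\Big\}.
\]

(ii) Under $f^*$, the process started at $i$ does not explode, and it reaches the finite set $K$ of~\eqref{eq:K} in finite expected time and with finite expected cost.
\end{theorem}

\begin{proof}
Recall that $\ug=g^*$, and write $V=J_\alpha^*$ and $h_n=J_{\beta_n}^*-m_{\beta_n}$. Passing to the limit in~\eqref{eq:key} gives $V\le h^*+g^*/\alpha$. On $D$ define
\[
r=h^*-V+\frac{g^*}{\alpha},\qquad W=h^*+\frac{g^*}{\varepsilon}\,r ,
\]
and put $r=W=\infty$ outside $D$. Then $0\le r\le h^*+g^*/\alpha$.

Let $i\in D$. By~\eqref{eq:acoi}, $Q^{f^*}h^*(i)$ is finite, and hence so are $Q^{f^*}V(i)$ and $Q^{f^*}r(i)$. Lemma~\ref{lem:disc}(i) gives $c_{f^*}(i)+Q^{f^*}V(i)\ge\alpha V(i)$. Subtracting this from~\eqref{eq:acoi}, we obtain $Q^{f^*}r(i)\le g^*-\alpha V(i)$. Therefore
\begin{equation}\label{eq:lyap}
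Q^{f^*}r\le-\varepsilon\quad\text{and}\quad c_{f^*}+Q^{f^*}W\le0\qquad\text{on }D\setminus K .
\end{equation}

To prove (i), apply Lemma~\ref{lem:glue} with $G=K\cap D$, which is nonempty by Proposition~\ref{pro:below}. It gives $h_n\le W+\max_Gh_n$, and the last term converges to $\max_Gh^*<\infty$. So there is a constant $C$ such that
\[
0\le h_n\le C(1+h^*)\quad\text{on $S$, for all large }n .
\]
Let $i\in D$ and $a\in A(i)$. If $Q^ah^*(i)<\infty$, dominated convergence applies in
\[
\beta_nm_{\beta_n}\le\beta_nJ_{\beta_n}^*(i)\le c(i,a)+Q^ah_n(i)
\]
and gives $g^*\le c(i,a)+Q^ah^*(i)$. This is also true if $Q^ah^*(i)=\infty$. Together with~\eqref{eq:acoi}, it proves (i).

To prove (ii), let $U=J_\alpha(\cdot,f^*)$. Then $U\ge V$, and $U(i)<\infty$ for $i\in D$. By the strong Markov property,
\[
E_i^{f^*}\big[e^{-\alpha T_n}U(x(T_n));\,T_n<\infty\big]=E_i^{f^*}\int_{T_n}^{T_\infty}e^{-\alpha t}c_{f^*}(x(t))\,dt\longrightarrow0 .
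\]
On $\{T_\infty<\infty\}$, almost surely each state is visited only finitely often, so $x(T_n)\to\infty$ and
\[
\liminf_ne^{-\alpha T_n}U(x(T_n))\ge e^{-\alpha T_\infty}\ell_\alpha/\alpha>0 .
\]
By Fatou's lemma this event has probability zero. Now~\eqref{eq:lyap} and Lemma~\ref{lem:drift} with $g=0$ bound the expected time to reach $K$ by $r(i)/\varepsilon$, and the expected cost by $W(i)$.
\end{proof}

\noindent{\bf Remark:} Under the hypotheses of~\cite[Theorem 2.1]{cx}, the inequality obtained there is thus an equation at every state as soon as $\alpha J_\alpha^*(i)>g^*$ for a single pair $(\alpha,i)$. In particular this is so if one $J_\alpha^*$ is unbounded.

\section{Sharpness of the Conditions}

In every model constructed in this section, $q(i,a)\le1$ and each action has finitely many jump targets. We use the following standard maximum principle for such models.

\begin{lemma}\label{lem:max}
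In such a model, suppose that $J_\beta^*$ is finite and that $w:S\to\mathbb R$ is bounded above and satisfies $\cL w\ge\beta w$. Then $w\le J_\beta^*$. Moreover, in such a model any bounded nonnegative solution of $\cL w=\beta w$ equals $J_\beta^*$.
\end{lemma}

\begin{proof}
Put $e=w-J_\beta^*$ and $\delta=\sup e<\infty$. For $a=f_\beta(i)$ we have $\beta e(i)\le Q^ae(i)\le q(i,a)(\delta-e(i))$. If $\delta>0$, this gives $e(i)\le\delta/(1+\beta)$ for all $i$, a contradiction. For the last statement, Lemma~\ref{lem:disc}(ii) gives $J_\beta^*\le w$, so the first part applies.
\end{proof}

The construction below adapts the classical example in which it always pays to stop at a later state; see~\cite[Example 8.10.2]{put}.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:sharp}:}
List the states as $s_0,s_1,\dots$ with $\alpha V(s_0)>\gamma$. Put
\[
V_n=V(s_n),\qquad \rho_n=\min\{1,\alpha V_n/V_0\},\qquad k_n=(\alpha+1)V_n+(\gamma+1)(1+1/\rho_{n+1}).
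\]
The three actions at $s_n$ are as follows.
\begin{center}
\begin{tabular}{lll}
action & transition & cost rate\\ \hline
stay & none & $\sigma_n=\max\{\alpha V_n,\gamma\}+1/(n+1)$\\
return & to $s_0$ at rate $\rho_n$ (none if $n=0$) & $\eta_n=\alpha V_n+\rho_n(V_n-V_0)$\\
advance & to $s_{n+1}$ at rate $1$ & $k_n$
\end{tabular}
\end{center}
The choice of $\rho_n$ makes $\eta_n$ nonnegative. All discounted values are finite, since one may always stay.

\emph{The discounted value.} By Lemma~\ref{lem:disc}(i),
\[
J_\alpha^*(s_n)=\min\Big\{\frac{\sigma_n}{\alpha},\ \frac{\eta_n+\rho_nJ_\alpha^*(s_0)}{\alpha+\rho_n},\ \frac{k_n+J_\alpha^*(s_{n+1})}{\alpha+1}\Big\},
\]
where for $n=0$ the middle term is replaced by $\eta_0/\alpha=V_0$. The first and third terms exceed $V_n$. Hence $J_\alpha^*(s_0)=V_0$, and then the middle term equals $V_n$ for every $n$. So $J_\alpha^*=V$.

\emph{The average value.} Let $v(s_0)=0$ and $v(s_n)=-(\gamma+1)/\rho_n$ for $n\ge1$. We claim that
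\begin{equation}\label{eq:strict}
c(i,a)+Q^av(i)>\gamma\quad\text{for all }(i,a).
\end{equation}
Indeed, the left side is $\sigma_n$ for stay. For return it is $\alpha V_0$ at $s_0$ and $\eta_n+\gamma+1$ elsewhere. For advance it is at least $k_n-(\gamma+1)/\rho_{n+1}$. Since $v\le0$, Lemma~\ref{lem:max} gives $J_\beta^*\ge v+\gamma/\beta$ for all $\beta>0$. By~\eqref{eq:abel}, $J_c^*\ge\gamma$.

On the other hand, the policy that stays at $s_n$, advances at smaller indices and returns at larger ones has average cost $\sigma_n$ from every state. As $\liminf_n\alpha V_n\le\gamma$, we have $\inf_n\sigma_n=\gamma$. So $J_c^*\equiv\gamma$.

\emph{No policy in $F$ attains $\gamma$.} Under $f\in F$ the sequence of states visited is deterministic. If it contains finitely many states, it ends in an absorbing state or a cycle. Averaging~\eqref{eq:strict} over the stationary distribution of that class gives $J_c(i,f)>\gamma$. Otherwise no state is repeated, so return is used at most once and the process eventually only advances. Then $J_c(i,f)\ge\gamma+1$.

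\emph{A standard policy.} Let $d$ advance at $s_0$. At $s_n$, $n\ge1$, let it advance with probability $p_n\in(0,1)$ and return otherwise. The expected duration plus cost of one sojourn at $s_n$ is at most $b_n=(1+k_n+\eta_n)/\rho_n$. Choose $p_n$ so small that the next jump is to $s_{n+1}$ with probability at most $b_n/(2b_{n+1})$. For $n\ge1$, the expected duration plus cost of the passage from $s_n$ to $s_0$ is then at most $b_n(1+\frac12+\frac14+\cdots)=2b_n$. Thus $d$ is irreducible and $s_0$-standard. The excursions from $s_0$ are independent and identically distributed, and each visits $0$ with positive probability. By Wald's identity, $d$ is also $0$-standard. \hfill$\square$

\medskip
We can now say exactly for which orders monotonicity at one rate is enough.

\begin{corollary}\label{cor:order}
Let $\preceq$ be a partial order on $S$. Corollary~\ref{cor:one} remains true with monotonicity taken with respect to $\preceq$ if and only if, for each $i$, all but finitely many $j$ satisfy $i\preceq j$.
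\end{corollary}

\begin{proof}
If the order has this property and $J_\alpha^*$ is increasing for it, then $\ell_\alpha\ge\alpha J_\alpha^*(i)$ for every $i$. Hence $\ell_\alpha=u_\alpha$. If the property fails at $i$, apply Theorem~\ref{thm:sharp} to the increasing function $V(j)=1+1_{\{i\preceq j\}}$, with $\gamma=\alpha$.
\end{proof}

The coordinatewise order on $\{0,1,\dots\}^2$ does not have this property. For vector states one should therefore check~\eqref{eq:C} directly, as in Section~6.

\medskip
\noindent{\bf Example 1.} \emph{The theorem applies, but the vanishing discount method fails.} Write $y_n=2n$ and $z_n=2n+1$ for $n\ge0$. Each state has two actions.
\begin{center}
\begin{tabular}{llll}
state & action & transition & cost rate\\ \hline
$y_n$ & climb & to $y_{n+1}$ at rate $1$ & $3$\\
$y_n$ & wait & to $z_n$ at rate $4^{-n}$ & $2-2^{-n}$\\
$z_n$ & drift & to $z_{n+1}$ at rate $1$ & $2-3\cdot2^{-n-1}$\\
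$z_n$ & reset & to $y_0$ at rate $1$ & $2^n+6$
\end{tabular}
\end{center}
The function $V(y_n)=V(z_n)=2-2^{-n}$ solves $\cL V=V$, with the minimum attained by wait and drift. By Lemma~\ref{lem:max}, $J_1^*=V$. This function is increasing, and $\ell_1=u_1=2$. The policy that always waits and resets is $0$-standard. So case (b) of Corollary~\ref{cor:one} holds, and $F$ contains an optimal policy.

Under any $f\in F$ the process eventually climbs forever, drifts forever, or follows a cycle. The first two have average costs $3$ and $2$. A cycle climbs from $y_0$ to some $y_N$, waits, drifts to some $z_M$ with $M\ge N$, and resets. Its expected cost minus twice its expected duration is
\[
N-2^N-3(2^{-N}-2^{-M})+2^M+4>0 .
\]
So every cycle has average cost greater than $2$. It follows that $g^*=2$, and the optimal policy of Theorem~\ref{thm:main}(ii) is to wait and drift. Since $\liminf_i\min_ac(i,a)=2$, the cost is not near-monotone.

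Now let $h$ be any real solution of the ACOE $\cL h=2$, and let $f\in F$ attain the minimum. The inequalities for climb and wait give $h(y_n)\ge h(y_0)-n$ and $h(z_n)\ge h(y_n)+2^n$. Hence $h(z_n)\to\infty$. If $f$ drifted forever, we would have $h(z_{n+1})-h(z_n)=3\cdot2^{-n-1}$ for all large $n$, and $h(z_n)$ would be bounded. Nor can $f$ have a cycle, since averaging the equation over it would give average cost $2$. Therefore $f$ eventually climbs forever, and
\begin{equation}\label{eq:three}
J_c(i,f)=3>g^*\quad\text{for all }i .
\end{equation}

Suppose that $\beta_n\to0$ and $f_{\beta_n}\to f$ pointwise. By Proposition~\ref{pro:standard}, a subsequence of $J_{\beta_n}^*-J_{\beta_n}^*(0)$ converges pointwise to a real function $h$. The sums in Lemma~\ref{lem:disc}(i) have finitely many terms, so Theorem~\ref{thm:main}(v) shows that $\cL h=2$ and that $f$ attains the minimum. Thus~\eqref{eq:three} holds for every vanishing discount limit of discount optimal policies.

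Finally, suppose that $J_\beta^*(i)-m_\beta$ were bounded along some sequence $\beta\to0$, for some $i$. Along a subsequence we would get limits $f$ and $h$ as above with $h$ bounded below. Lemma~\ref{lem:drift} would then give $J_c(\cdot,f)\le2$, contrary to~\eqref{eq:three}. So~\eqref{eq:B} fails at every state, and the hypotheses of~\cite{cx}, which imply~\eqref{eq:B}, fail too.

\medskip
\noindent{\bf Example 2.} \emph{Condition~\eqref{eq:pointwise} cannot be dropped from (S1).} States $0$ and $2$ have one action each. They jump to one another at rate $1/3$, and have cost rates $0$ and $5$. At state $1$ one may stay at cost rate $2$, or jump to $0$ at rate $1$ with cost rate $3$. At $n\ge3$ one may advance to $n+1$ at rate $1$ with cost rate $4$. Alternatively one may exit with cost rate $7$, jumping to $1$ at rate $1-1/n$ and to $0$ at rate $1/n$.

By Lemma~\ref{lem:max}, $J_1^*=(1,2,4,4,\dots)$, which is increasing. The policy that exits at every $n\ge3$ and leaves state $1$ is $0$-standard. From state $3$, the average costs of the policies in $F$ are $4$, $5/2$, and $2+1/(2n)$ for $n\ge3$. Their infimum is not attained, so no policy in $F$ is optimal.

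\section{A Queueing Example}

We return to the queue with transfers studied in~\cite[Section 5]{cx}. There are two buffers and one server, and the state $\mathbf n=(n_1,n_2)$ lists the queue lengths. Customers arrive at queue $k$ in a Poisson stream of rate $\lambda_k$. Each customer in queue~$1$ moves to queue~$2$ at rate $\lambda_T$, so the transition rates are unbounded. The server may idle, or may serve a nonempty queue $k$ at rate $\mu_k$. All five rates are positive.

In~\cite{cx} the cost is increasing and polynomial, and $\lambda_1+\lambda_2<\min(\mu_1,\mu_2)$. We allow any cost rate with
\begin{equation}\label{eq:cost}
\varphi(n_2)\le c(\mathbf n,a)\le C(1+n_1+n_2)^p ,
\end{equation}
where $C$ and $p$ are positive constants and $\varphi$ is nonnegative, increasing and unbounded. Such a cost need not be monotone; it may, for instance, include a penalty for an empty system. It may also vanish whenever $n_2=0$, in which case it is not near-monotone.

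\begin{proposition}
Suppose that~\eqref{eq:cost} holds and $\lambda_1+\lambda_2<\mu_2$. Then $F$ contains an average-cost optimal policy, and the ACOE holds at every state with a finite nonnegative function $h^*$.
\end{proposition}

\begin{proof}
Each customer causes at most three jumps, so there is no explosion. By Proposition~\ref{pro:standard} and Theorems~\ref{thm:main} and~\ref{thm:acoe}, it is enough to show that $\ell_1=\infty$ and that some irreducible policy is $(0,0)$-standard.

Fix $f\in F$ and an initial state $\mathbf n$. Realize the service completions as a thinning of a Poisson process $N$ of rate $\max(\mu_1,\mu_2)$. Give each customer initially in queue~$1$ an independent exponential clock of rate $\lambda_T$, at which the customer moves to queue~$2$ if still present. The number $Z$ of these clocks that ring by time $1$ is binomial with parameters $n_1$ and $1-e^{-\lambda_T}$. Throughout the time interval $[1,2]$, queue~$2$ holds at least $n_2+Z-N(2)$ customers. Taking $f$ to be discount optimal at rate $1$ gives
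\[
J_1^*(\mathbf n)\ge e^{-2}E\,\varphi\big((n_2+Z-N(2))^+\big).
\]
As $n_1+n_2\to\infty$, the variable $n_2+Z-N(2)$ tends to infinity in probability. Hence $\ell_1=\infty$.

Let $d$ serve queue~$2$ whenever it is nonempty, and otherwise serve queue~$1$ if possible. This policy is irreducible. As in~\cite{xhz,cx}, we use a function $r(\mathbf n)=\theta_1^{n_1}\theta_2^{n_2}$. Choose $1<\theta_2<\mu_2/(\lambda_1+\lambda_2)$, and then $\theta_1>\theta_2$ so close to $\theta_2$ that
\[
\delta:=\mu_2(1-1/\theta_2)-\lambda_1(\theta_1-1)-\lambda_2(\theta_2-1)>0 .
\]
Dropping the nonpositive term for service at queue~$1$, we have
\[
\frac{Q^dr(\mathbf n)}{r(\mathbf n)}\le-\delta+\mu_2(1-1/\theta_2)1_{\{n_2=0\}}-n_1\lambda_T(1-\theta_2/\theta_1).
\]
So $Q^dr\le-\delta r$ outside a finite set $G$ containing $(0,0)$. By~\eqref{eq:cost}, $1+c_d+Q^d(Mr)\le0$ outside $G$ for a large constant $M$. Lemma~\ref{lem:drift} shows that $G$ is reached from every state in finite expected time and cost. Each state has finitely many jump targets, so the same is true of returns to $G$. The successive visits to $G$ form a finite irreducible Markov chain, which reaches $(0,0)$ in a finite expected number of steps. Hence $d$ is $(0,0)$-standard.
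\end{proof}

\end{document}
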